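# Treating Odd Cycles like Even Ones in Ring-Shaped Argumentation Frameworks: Possible, but Not by Any Finite-State Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several argumentation semantics have been designed to treat odd and even cycles alike. Amendola and Ricca gave this aim a concrete form: on a family of ring-shaped frameworks, their paracoherent semantics keeps at odd lengths the conclusions that stable semantics draws at even lengths. We ask for the same behaviour, at all sufficiently large lengths, on every family generated by a finite template whose rings stay connected at every length. We prove that no finite-state semantics with conflict-free extensions, at least one per framework, has this property. This excludes every such semantics definable in monadic second-order logic, including the paracoherent, stage and cf2 semantics. We then construct a semantics that has the property, extends stable semantics, and stays within the second level of the polynomial hierarchy. It works from a length quadratic in the size of the template, and this order is optimal. If all lengths are to be treated alike, and not only the two parities, a polynomial starting length forces PSPACE-hard reasoning, and polynomial space suffices.

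## 1 Introduction

Stable extensions are a central notion of abstract argumentation (Dung 1995), and the counterpart of answer sets in logic programming. They are sensitive to the length of cycles: an even cycle of attacks has two stable extensions, and an odd one has none. The stage (Verheij 1996) and semi-stable (Caminada 2006) semantics supply extensions when stable ones are missing. Baroni et al. (2005) asked for more, namely that conceptually similar situations give the same results whatever the length of the cycle.

Amendola and Ricca (2019) turned this request into a test. Consider a Stable Roommates instance with $n$ persons whose preferences form a cycle, and one more person, Shrek, whom everybody ranks last. For even $n$, Shrek stays alone in every stable extension. For odd $n$ there is no stable extension, and one would still like to conclude that he stays alone. The semi-stable, stage and cf2 semantics lose this conclusion, while the paracoherent semantics keeps it. Amendola and Ricca call this *symmetric behaviour*. They establish it for one family, the radial star polygons, and leave a deeper study to future work.

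The natural question is whether any semantics passes all tests of this kind. We describe a family by a finite *template*, whose $n$-th instance consists of $n$ copies of a pattern arranged in a ring, together with some shared arguments. We require that changing $n$ never splits a ring into pieces, and we show that this requirement cannot be dropped. A semantics is *symmetric* if, whenever the even instances have stable extensions, the verdicts common to these extensions hold in all sufficiently long instances. Throughout, a semantics must return conflict-free sets, and at least one of them.

We first show that a small change to the radial star polygon defeats the paracoherent semantics. Next, we prove that no *finite-state* semantics is symmetric (Theorem 1). This class contains all semantics definable in monadic second-order logic, and the failure occurs on frameworks with a single directed cycle.

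We then construct a symmetric semantics (Theorem 2). It unrolls the long cycles of a framework and keeps the short ones. It agrees with stable semantics whenever a stable extension exists, and one version returns exactly the extensions of Amendola and Ricca on the radial star polygons. Symmetry sets in at a length quadratic in the size of the template, and no semantics improves on this order (Theorem 3).

Finally, we study the cost. Symmetry is achievable in $\Theta_2^P$. Its extension from parity to all lengths, with a polynomial starting length, forces PSPACE-hardness and is achievable in PSPACE (Theorems 4 and 5). For tori in place of rings, this stronger property with a computable starting length forces undecidability (Theorem 6).

## 2 Preliminaries

### 2.1 Abstract Argumentation Semantics

An *argumentation framework* (AF) is a pair $F=(Ar,att)$, with $Ar$ finite and $att\subseteq Ar\times Ar$. For $A\subseteq Ar$, let $A^+$ be the set of arguments attacked by $A$, and $F[A]$ the subframework induced by $A$. Two arguments are *neighbours* if one attacks the other. An argument without neighbours is *isolated*.

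A set $A$ is *conflict-free* if $A\cap A^+=\emptyset$, *naive* if it is maximal conflict-free, and *stable* if $A^+=Ar\setminus A$. We call $F$ *coherent* if it has a stable extension. An acyclic AF has exactly one stable extension, and an AF without odd directed cycles is coherent (Richardson 1953).

Following Amendola and Ricca (2019), $S$ is a *stabilizer* of $A$ if $A^+\cup S^+=Ar\setminus A$. Equivalently, $A$ is a stable extension of $F[Ar\setminus S^+]$. The set $A$ is a *paracoherent extension*, written $A\in para(F)$, if it has a stabilizer that is inclusion-minimal among all stabilizers in $F$. Such an extension exists, because $Ar$ is a stabilizer of the set of unattacked arguments.

In this paper a *semantics* is an isomorphism-invariant map $\sigma$ that assigns to each AF a non-empty family of conflict-free sets. An argument is *skeptically accepted* if it belongs to all of them, and *credulously accepted* if it belongs to one. Relative to a given extension, members are *in* and other arguments are *out*.

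In a stable extension, each argument computes the NOR of its attackers. Hence any Boolean circuit can be simulated with linearly many new arguments, and two mutually attacking arguments provide a free bit. To *impose a constraint*, we add a circuit for it and let its output attack a new self-attacking argument. This keeps exactly the stable extensions that satisfy the constraint.

### 2.2 Definable Semantics

A semantics is *MSO-definable* if there is a monadic second-order formula $\varphi(X)$ such that $E\in\sigma(F)$ iff $F\models\varphi(E)$. We allow predicates that count modulo fixed numbers. The grounded, complete, preferred, semi-stable, stage and cf2 semantics are MSO-definable (Dvořák et al. 2012). So are $naive$ and $para$, directly from their definitions.

We use the following form of the Feferman–Vaught theorem (Courcelle 1990; Makowsky 2004). Fix a finite relational signature, finitely many moduli and a quantifier rank $q$. Then there are finitely many rank-$q$ theories, and the theory of a disjoint union is determined by the theories of its two parts.

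## 3 Symmetric Semantics

We first say what it means for frameworks to differ only in the length of a ring.

**Definition 1 (Template).** A *template* $T$ consists of:

- disjoint finite sets $H$ of *hubs* and $C$ of *ring arguments*;
- attacks on $H\cup C$, each with at least one end in $H$;
- *links* $(a,b,d)\in C\times C\times\{-1,0,1\}$, where $d$ is the *offset* of the link.

A *walk* follows links, each forwards or backwards. Its offset is the sum of their offsets, with backward steps counted negatively. We require that every ring argument lies on a closed walk of offset $1$. A *block* is a connected component of $C$ under links. The size of $T$ is $|T|=|H|+|C|$.

The *instance* $T_n$ has arguments $H\cup(C\times\mathbb Z_n)$. The pairs $a_i=(a,i)$ are the *copies* of $a$, and a hub is its own only copy. A link $(a,b,d)$ yields the attacks $a_i\to b_{i+d}$ for all $i$. An attack $(x,y)$ of $T$ yields an attack from every copy of $x$ to every copy of $y$.

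The requirement on closed walks ensures that, for each block $K$, the copies of the links connect $K\times\mathbb Z_n$ for every $n$. They also connect $K\times\mathbb Z$.

A *verdict* is a statement "$a$ is in" or "$a$ is out", for an argument $a$ of $T$. A subset of an instance *obeys* it if it contains all copies of $a$, or none, respectively. A *stable verdict* of $T$ is one obeyed by all stable extensions of all even instances.

**Definition 2 (Symmetry).** A semantics $\sigma$ is *symmetric on $T$ from $n_0$* if, for all $n\ge n_0$, every $\sigma$-extension of $T_n$ obeys every stable verdict of $T$.

- $\sigma$ is *symmetric* if such an $n_0$ exists for each template whose even instances are coherent.
- $\sigma$ is *fully symmetric* if such an $n_0$ exists for each template with at least one coherent instance.

In either case, a function $f$ is a *threshold* for $\sigma$ if one can always take $n_0=f(|T|)$.

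**Example 1.** Take ring arguments $a,b$, links $(a,a,1)$, $(a,b,0)$, $(a,b,1)$, and a hub $c$ attacked by $b$. Then $T_n$ is the $n$-radial star polygon, and $T_3,T_4$ are the roommates frameworks of Amendola and Ricca. The argument $c$ says that Shrek stays alone. The stable verdicts are "$b$ is out" and "$c$ is in".

One more layer of arguments reverses the answer of the paracoherent semantics.

**Example 2.** Take ring arguments $a,d,b$, links $(a,a,1)$, $(a,d,0)$, $(d,b,0)$, $(d,b,1)$, and a hub $c$ attacked by $b$. For even $n$, the $d_i$ alternate in each stable extension. So all $b_i$ are out and $c$ is in.

Let $n$ be odd. Every stabilizer contains some $a_i$, since otherwise the odd cycle survives unattacked. Each $\{a_i\}$ is a stabilizer, since deleting $\{a_i\}^+=\{a_{i+1},d_i\}$ leaves an acyclic AF. Its stable extension contains $a_{i+2},a_{i+4},\dots,a_{i-1}$. Hence $d_{i-1}$ is out, $b_i$ is in, and $c$ is out. Thus $c$ belongs to *no* paracoherent extension. In particular, no selection among the paracoherent extensions is symmetric.

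A *folding* $\psi:G\to F$ is a surjection on arguments that maps the attackers of each $x$ onto the attackers of $\psi(x)$. The *projection* $\pi:T_{mn}\to T_n$, which reduces indices modulo $n$, is a folding.

**Lemma 1.** *If $\psi:G\to F$ is a folding and $B$ is stable in $F$, then $\psi^{-1}(B)$ is stable in $G$.*

*Proof.* We have $\psi(x)\in B$ iff no attacker of $\psi(x)$ is in $B$. This holds iff no attacker of $x$ is in $\psi^{-1}(B)$. ∎

So coherence passes from $T_n$ to $T_{mn}$. Moreover, the stable verdicts are exactly those obeyed by all stable extensions of *all* instances. Full symmetry therefore gives no special role to the number two.

**Remark 1.** Without the requirement on closed walks, no symmetric semantics would exist. Take links $(p,p',0)$, $(p',p,1)$, $(q,q',1)$, $(q',q,1)$ and mutually attacking hubs $x,y$. A hub attacked only by $p$ detects whether some copy of $p$ is in. Using such hubs, impose two constraints of the same shape:

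- if $x$ is in, then both $p$ and $p'$ have a copy that is in;
- if $y$ is in, then both $q$ and $q'$ have a copy that is in.

The copies of $p,p'$ always form one cycle, so $x$ is in no stable extension. For even $n$ the copies of $q,q'$ form two cycles, so stable extensions exist and contain $y$. For odd $n$ they form one cycle, and an automorphism exchanges $x$ and $y$. Hence $y$ cannot be skeptically accepted.

## 4 Finite-State Semantics

In this section we show that the failure in Example 2 is an instance of a general obstruction.

A *module* is an AF with an *entry* and an *exit* argument, possibly equal. A *context* is an AF $K$ with two distinguished sets $I,J$ of arguments. The AF $K\langle X\rangle$ is the disjoint union of $K$ and the module $X$, with attacks added from all of $I$ to the entry and from the exit to all of $J$.

**Definition 3 (Finite-State Semantics).** Write $X\approx Y$ if, for every context $K$, the same arguments of $K$ are skeptically accepted under $\sigma$ in $K\langle X\rangle$ and in $K\langle Y\rangle$. The semantics $\sigma$ is *finite-state* if $\approx$ has finitely many classes.

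**Proposition 1.** *Every MSO-definable semantics is finite-state.*

*Proof.* Mark the entry, the exit, $I$, $J$ and the argument in question by unary predicates. The attacks of $K\langle X\rangle$ have a quantifier-free definition in the disjoint union of $K$ and $X$. So skeptical acceptance is expressed on that union by one sentence, of some rank $q$. By the Feferman–Vaught theorem, modules with the same rank-$q$ theory are equivalent. ∎

Call a template *plain* if it has no hubs, each instance has exactly one directed cycle, and this cycle has no attackers outside it. For the templates below, the cycle in $T_n$ has length $\ell n$ with $\ell$ odd. Their even instances therefore have no odd cycle and exactly two stable extensions. On these instances the preferred, semi-stable, stage and paracoherent semantics all agree with stable semantics.

We build such templates from *chains*, the modules generated as follows.

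1. A single argument $u$ without attacks is a chain.
2. If $X,Y$ are chains, so is $XY$. It is their disjoint union with an attack from the exit of $X$ to the entry of $Y$. It has the entry of $X$ and the exit of $Y$.
3. If $X$ is a chain, so is $[X]$. It has a new entry $p$ that attacks the entry of $X$, and a new exit $q$ attacked by the exit of $X$. It also has a *comparator*, made of six new arguments $\bar p,\bar q,e,\bar e,\mathit{diff},\mathit{same}$, with attacks
$$p\to\bar p,\qquad q\to\bar q,\qquad p,q\to e,\qquad \bar p,\bar q\to\bar e,\qquad e,\bar e\to \mathit{diff},\qquad \mathit{diff}\to \mathit{same}.$$

In a stable extension, $\mathit{same}$ is in if $p$ and $q$ have the same status, and $\mathit{diff}$ is in otherwise.

A chain $X$ has a unique directed path from entry to exit. Let $\ell(X)$ be the number of arguments on it. In the outermost comparator of $[X]$, let $v(X)$ be $\mathit{same}$ if $\ell(X)$ is odd, and $\mathit{diff}$ if $\ell(X)$ is even.

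For a chain $W$ with $\ell(W)$ odd, let $T^W$ be the following plain template. Its links are the attacks of $W$, with offset $0$, and one link of offset $1$ from the exit to the entry. The stable extensions of its even instances alternate along the cycle. Since $q$ comes $\ell(X)+1$ steps after $p$, we obtain:

$$\text{if } W=[X]Z \text{ and } \ell(X)+\ell(Z) \text{ is odd, then “}v(X)\text{ is in” is a stable verdict of } T^W. \tag{1}$$

Finally, let $O(X,Y)$ be $[X]Y$ with an attack added from its exit to its entry. Its cycle runs $p\to X\to q\to Y\to p$. Exchanging $p$ with $q$, and $\bar p$ with $\bar q$, gives

$$O(X,Y)\cong O(Y,X),\quad\text{by an isomorphism fixing } \mathit{same} \text{ and } \mathit{diff}. \tag{2}$$

**Theorem 1.** *No finite-state semantics is symmetric. More precisely, for each finite-state $\sigma$ there are a plain template $T$ with coherent even instances and a stable verdict "$v$ is in" such that, for infinitely many odd $n$, some copy of $v$ is not skeptically accepted in $T_n$.*

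*Proof.* Suppose there are no such $T$ and $v$. Note that $Y\approx Y'$ implies $YW\approx Y'W$, because $W$ can be absorbed into the context.

For a chain $Z$, let $L(Z)$ be the set of $\approx$-classes of $Z$ and of all chains $YZ$. Call $Z$ *minimal* if $|L(Z)|$ is as small as possible. Since $L(YZ)\subseteq L(Z)$, the chain $YZ$ is minimal whenever $Z$ is, and then $L(YZ)=L(Z)$.

We claim that *if $Z$ is minimal and $\ell(X)+\ell(Z)$ is odd, then $v(X)$ is skeptically accepted in $O(X,Z)$.*

Put $W=[X]Z$. Appending $W$ maps $L(Z)$ onto $L(ZW)$. This set equals $L(Z)$, because $ZW$ ends in $Z$. So appending $W$ permutes the finite set $L(Z)$, and $ZW^k\approx Z$ for every multiple $k$ of the order of this permutation.

Take such a $k$, even and large. By (1) and our supposition, $v(X)$ is skeptically accepted in
$$T^W_{k+1}=O(X,ZW^k).$$
Regard this occurrence of $[X]$ as a context, with $I=\{q\}$ and $J=\{p\}$. Replacing $ZW^k$ by $Z$ proves the claim.

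Now take any minimal $Z$. The chain $uZ$ is also minimal, and $\ell(uZ)=\ell(Z)+1$. By the claim, $v(uZ)$ is skeptically accepted in $O(uZ,Z)$, and $v(Z)$ in $O(Z,uZ)$. By (2), both $\mathit{same}$ and $\mathit{diff}$ are skeptically accepted in one AF. But $\mathit{diff}$ attacks $\mathit{same}$, and $\sigma$ returns at least one conflict-free set. This is a contradiction. ∎

By Proposition 1, no MSO-definable semantics is symmetric. The comparator also gives an impossibility result that assumes nothing about definability.

**Proposition 2.** *No symmetric semantics has both of the following properties.*

1. *Deleting an argument that attacks nothing does not change the skeptical acceptance of the others.*
2. *Replacing an attack by a path of three attacks, through two new arguments, does not change the skeptical acceptance of the old arguments.*

*Proof.* Apply (1) to $W=[u]uu$, for which $\ell(W)=5$. For large odd $n$, $\mathit{same}$ is skeptically accepted in $O(u,uuW^{n-1})$. By the first property we may delete all other comparators, one argument at a time. This leaves $O(u,u^{2+5(n-1)})$. By the second property, $\mathit{same}$ is skeptically accepted in $O(u,uu)$.

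Starting from $W=[uu]u$, we find in the same way that $\mathit{diff}$ is skeptically accepted in $O(uu,u)$. By (2), this is impossible. ∎

## 5 Unrolled Extensions

We now construct a symmetric semantics. It receives only an AF, and is not told from which template, if any, that AF comes. It considers all ways of unrolling the AF into a coherent one, and prefers those that affect only long cycles.

### 5.1 Definition and Basic Properties

The *breadth* of a walk is the larger of its number of forward steps and its number of backward steps.

**Definition 4 (Presentation).** A *presentation* of $F$ is a template $U$ with $U_1=F$ that has at most one link from $a$ to $b$, for all $a,b$. Its *scale* is the minimum of:

- the breadths of its closed walks of non-zero offset;
- the numbers of ring neighbours of those hubs that have a ring neighbour.

A presentation thus declares some arguments of $F$ to be hubs, and gives an offset to each attack among the others. The *trivial* presentation has only hubs. It is the only one of infinite scale, and all its instances equal $F$.

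**Lemma 2.** *Every AF has a presentation $U$ such that $U_2$ is coherent.*

*Proof.* View the AF as an undirected multigraph. Make all arguments of its bipartite components hubs. In each other component, choose a spanning tree and a proper $2$-colouring $\chi$ of that tree. Give offset $1$ to the attacks with equally coloured ends, and offset $0$ to the rest.

Tree edges have offset $0$, and some attack of the component has offset $1$. So this is a template. The map $(a,i)\mapsto\chi(a)+i \bmod 2$ properly colours the copies of these components. Hence $U_2$ has no odd cycle, and is coherent. ∎

A *base semantics* is a semantics whose extensions contain all isolated arguments. Both $naive$ and $para$ are base semantics.

**Definition 5 (Unrolled Extension).** Call a presentation $U$ of $F$ *viable* if $U_2$ is coherent, and *optimal* if it has the largest scale among the viable ones. A *shadow* of $F$ is a set $\pi(B)$, where $U$ is optimal, $B$ is stable in $U_2$, and $\pi:U_2\to F$ is the projection. For a base semantics $\tau$, let
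$$\tau^\circ(F)=\bigcup\{\tau(F[S]) \mid S\text{ is a shadow of }F\}.$$
Define $\tau^*$ in the same way, allowing any $U_m$ with $m\ge1$ in place of $U_2$, both for viability and for shadows.

Shadows are stabilizers, although they need not be minimal ones.

**Lemma 3.** *Let $U$ be a presentation of $F$, let $B$ be stable in $U_m$, and put $S=\pi(B)$. Let $A$ be the set of arguments all of whose copies are in $B$. Then $A=Ar\setminus S^+$, the set $S$ is a stabilizer of $A$, and every member of $A$ is isolated in $F[S]$.*

*Proof.* If $x$ attacks $y$ in $F$, then each copy of $x$ attacks a copy of $y$, and each copy of $y$ is attacked by a copy of $x$. So $y\in S^+$ iff some copy of $y$ is attacked by $B$, that is, iff $y\notin A$. Since $A\subseteq S$, we get $A^+\cup S^+=S^+=Ar\setminus A$.

In particular, no member of $S$ attacks $A$. If $x\in A$ attacks $y$, then $B$ attacks all copies of $y$, so $y\notin S$. ∎

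**Proposition 3.** *For every base semantics $\tau$, both $\tau^\circ$ and $\tau^*$ are semantics. On coherent AFs they coincide with stable semantics.*

*Proof.* Shadows exist by Lemma 2, since an AF has finitely many presentations. Conflict-freeness and invariance under isomorphism are inherited from $\tau$. If $F$ is coherent, only the trivial presentation is optimal, so the shadows are the stable extensions $S$. All arguments of $F[S]$ are then isolated, and $\tau(F[S])=\{S\}$. ∎

**Proposition 4.** *On every $n$-radial star polygon with $n\ge3$, $para^\circ$ and $para$ coincide.*

*Proof.* For even $n$, both give the stable extensions. Let $n$ be odd. Keep $c$ as the only hub, give offset $1$ to the attacks $a_{n-1}\to a_0$ and $a_{n-1}\to b_0$, and offset $0$ to the other ring attacks. The second instance of this presentation is the $2n$-radial star polygon, so it is viable. A closed walk of non-zero offset winds around the ring, and so has at least $n$ forward or $n$ backward steps. Also, $c$ has $n$ ring neighbours. Hence every optimal $U$ has scale at least $n\ge3$.

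Let $B$ be stable in such a $U_2$. No $a_i$ is a hub of $U$, since its status would propagate around the odd cycle to its own negation. The copies of the $a_i$ cannot form two $n$-cycles either. So they form one $2n$-cycle, along which $B$ alternates, and exactly one copy of each $a_i$ is in $B$.

If $b_{i+1}$ is a hub, both copies of $a_i$ attack it, so it is out. Otherwise the closed walk $a_i\to a_{i+1}\to b_{i+1}\leftarrow a_i$ has breadth $2$, and hence offset $0$. Each copy of $b_{i+1}$ is then attacked by two consecutive arguments of the cycle, and is again out. So all copies of $c$ are in.

The only shadow is therefore $S=\{a_0,\dots,a_{n-1},c\}$. In both $F$ and $F[S]$, the minimal stabilizers are the sets $\{a_i\}$, as in Example 2. In both, they give the extensions $\{c,a_{i+2},a_{i+4},\dots,a_{i+n-1}\}$. ∎

### 5.2 Symmetry

The key fact is that a presentation of large scale can only unroll an instance along its own rings.

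**Lemma 4.** *Let $T$ be a template of size $t$, let $n\ge3$, and let $U$ be a presentation of $T_n$ of scale greater than $27t^2$. For every $m\ge1$ there is a folding $\psi:T_{mn}\to U_m$ that commutes with the projections to $T_n$. If $T$ has one block and $U$ is not trivial, then $\psi$ is an isomorphism.*

*Proof.* By the assumption on the scale,

$$\text{every closed walk of } U \text{ with at most } 27t^2 \text{ steps has offset } 0. \tag{3}$$

*Step 1: every block of $U$ is $K\times\mathbb Z_n$ for a block $K$ of $T$.*

A copy of a ring argument of $T$ has at most $3t$ neighbours in $T_n$. This is less than the scale. So if this copy is a hub of $U$, all its neighbours are hubs of $U$. Each connected set $K\times\mathbb Z_n$ therefore consists only of hubs of $U$, or only of ring arguments of $U$. Hence the ring arguments of $U$ are all the copies of some set $R$ of arguments of $T$.

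Suppose a block $D$ of $U$ contains a hub $h$ of $T$, and let $x\in D$. Project a path in $D$ from $x$ to $h$ down to $T$, and shorten it to a path inside $R$ with fewer than $t$ steps. Lift this path, starting at $x$. The lift stays in $D$, and it ends at $h$ because $h$ has only one copy.

Fix such a short walk from $h$ to each $x\in D$, and assign to $x$ its offset in $U$. A link of $D$ and the walks to its two ends form a closed walk with fewer than $2t$ steps. By (3), the offset of the link is the difference of the values at its ends. Thus every closed walk in $D$ has offset $0$, contrary to Definition 1. So all hubs of $T$ are hubs of $U$, and Step 1 follows.

For the next two steps, fix a block $K\times\mathbb Z_n$ of $U$ and an argument $o\in K$.

*Step 2: for $|z|\le t$, the template $T$ has a closed walk at $o$ of offset $z$ with fewer than $8t^2$ steps.*

For each $a\in K$, choose a walk $P_a$ from $o$ to $a$ with fewer than $t$ steps, with $P_o$ empty. For a link $e=(a,b,d)$ of $K$, the closed walk $W_e=P_a\,e\,P_b^{-1}$ has fewer than $2t$ steps. Let $d_e$ be its offset, so $|d_e|<2t$. The offset of any closed walk in $K$ is an integer combination of the $d_e$. Hence their greatest common divisor is $1$.

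Choose $e_0$ with $g=|d_{e_0}|>0$. The $d_e$ generate $\mathbb Z_g$, so $z$ is congruent modulo $g$ to a sum of at most $g-1$ of them. This sum differs from $z$ by at most $t+2t(g-1)<2tg$. The difference is therefore $jg$ for some $|j|<2t$. So fewer than $4t$ walks $W_e^{\pm1}$ give offset $z$, as required.

Consequently, $T$ has a closed walk $Q$ at $o$ of offset $1$ with fewer than $8t^2$ steps. It also has walks $P'_a$ from $o$ to $a$ of offset $0$ with at most $9t^2$ steps. We take $P'_o$ empty.

*Step 3: the offsets of $U$ count the turns around the ring.*

Each copy $(a,i)\to(b,i+d)$ of a link in $K\times\mathbb Z$ lies over an attack of $T_n$. Call the offset of that attack in $U$ the *weight* of the copy. Weights of walks are signed sums, as for offsets. Define $\gamma:K\times\mathbb Z\to\mathbb Z$ by $\gamma(o,0)=0$ and two rules:

- $\gamma(o,i+1)-\gamma(o,i)$ is the weight of the lift of $Q$ starting at $(o,i)$;
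- $\gamma(a,i)-\gamma(o,i)$ is the weight of the lift of $P'_a$ starting at $(o,i)$.

For a link $e=(a,b,d)$, the closed walk $P'_a\,e\,(P'_b)^{-1}Q^{-d}$ has offset $0$ in $T$ and at most $27t^2$ steps. Its lifts are closed and lie over closed walks of $U$. By (3) they have weight $0$. Therefore

$$\text{the weight of } (a,i)\to(b,i+d) \text{ equals } \gamma(b,i+d)-\gamma(a,i). \tag{4}$$

Weights are invariant under the shift $i\mapsto i+n$, and $K\times\mathbb Z$ is connected. By (4), the difference $\gamma(a,i+n)-\gamma(a,i)$ is a constant $\kappa$. A closed walk of $U$ in this block lifts to a walk from some $(a,i)$ to some $(a,i+jn)$, so its offset is $j\kappa$. One such walk has offset $1$. Hence $\kappa=\pm1$.

*Step 4: the folding.*

For each block $K\times\mathbb Z_n$ of $U$, put
$$\psi(a,i)=\big((a,\ i\bmod n),\ \gamma(a,i)\bmod m\big),\qquad (a,i)\in K\times\mathbb Z_{mn}.$$
Since $\kappa=\pm1$, this is a well-defined bijection onto $(K\times\mathbb Z_n)\times\mathbb Z_m$. By (4), it matches the attacks inside these two sets exactly. On all other arguments, let $\psi$ be the projection to $T_n$, which is a folding on each remaining block.

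Every other attack involves a hub of $T$. In both frameworks, it joins that hub to all arguments lying over one argument of $T$. So $\psi$ is a folding, and it commutes with the projections. If $T$ has one block and $U$ is not trivial, then $\psi$ is bijective, and hence an isomorphism. ∎

**Theorem 2.** *For every base semantics $\tau$, the semantics $\tau^\circ$ is symmetric and $\tau^*$ is fully symmetric, both with threshold $54t^2+1$.*

*Proof.* Let $t=|T|$ and $n>54t^2$. Define a presentation $V$ of $T_n$ as follows. Its hubs are those of $T$. For $0\le i<n$, the attack $a_i\to b_{i+d}$ has offset $\lfloor(i+d)/n\rfloor$. A closed walk of offset $1$ in $T$, repeated $n$ times, lifts to a closed walk of offset $1$ in $V$. So $V$ is a template. The map $((a,i),j)\mapsto(a,i+jn)$ gives $V_m\cong T_{mn}$.

A closed walk of non-zero offset in $V$ has at least $n$ steps. A hub with a ring neighbour has at least $n$ of them. So the scale of $V$ is at least $n/2>27t^2$.

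The presentation $V$ is viable. For $\tau^\circ$, the instance $T_{2n}$ is coherent by assumption. For $\tau^*$, some $T_k$ is coherent, and so is $T_{kn}$ by Lemma 1. Hence Lemma 4 applies to every optimal presentation $U$.

Let $S=\pi(B)$ be a shadow, with $B$ stable in $U_m$. By Lemmas 1 and 4, the set $\psi^{-1}(B)$ is stable in $T_{mn}$, so it obeys all stable verdicts of $T$. Recall that $\psi$ is surjective and commutes with the projections.

If the verdict is "$a$ is out", then $S$ contains no copy of $a$. If it is "$a$ is in", then $B$ contains all arguments lying over $a$. By Lemma 3, all copies of $a$ then belong to $S$ and are isolated in $F[S]$, where $F=T_n$. In both cases, every member of $\tau(F[S])$ obeys the verdict. ∎

For a single block, the agreement holds in both directions.

**Corollary 1.** *Let $T$ have one block and let $n>54|T|^2$. Suppose $T_n$ is incoherent and $T_{2n}$ is coherent. Then an argument $x$ of $T_{2n}$ is credulously (skeptically) accepted under stable semantics iff $\pi(x)$ is credulously (skeptically) accepted in $T_n$ under $naive^\circ$.*

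*Proof.* As in the last proof, Lemma 4 applies to the optimal presentations, and these are not trivial. So the shadows are exactly the projections of the stable extensions of $T_{2n}$. The two arguments over a ring copy in $T_n$ have the same acceptance status, by rotation.

A self-attack in $T_n$ lifts to self-attacks in $T_{2n}$. Hence no member of a shadow $S$ attacks itself, and each lies in a naive extension of $T_n[S]$. This proves the credulous case.

If $x$ is skeptically accepted, Lemma 3 shows that $\pi(x)$ is too. Conversely, let $x\notin B$ for a stable $B$, and put $S=\pi(B)$. Then $\pi(x)$ has an attacker in $S$. A naive extension of $T_n[S]$ containing this attacker omits $\pi(x)$. ∎

### 5.3 Optimality of the Threshold

**Theorem 3.** *For every symmetric semantics $\sigma$ and every even $k\ge2$, there is a template of size $4k+O(1)$, with coherent even instances, on which $\sigma$ is not symmetric from $k^2+1$.*

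*Proof.* For $(g_1,g_2)\in\{(1,k),(k,-1)\}$, build a template as follows. Two ring arguments $a,a'$ attack each other with offset $0$. For $j=1,2$, a path of $2k$ links through new ring arguments leads from $a$ to a new argument $b_j$, with total offset $g_j$. In a stable extension, $(b_j,i)$ thus has the status of $(a,i-g_j)$.

Add mutually attacking hubs $x,y$. Using a fixed circuit of ring arguments with links of offset $0$, impose at each position the following constraint on statuses:
$$x\Rightarrow(b_1\ne a\ \wedge\ b_2=a),\qquad y\Rightarrow(b_1=a\ \wedge\ b_2\ne a).$$
The circuit closes each path into a closed walk of offset $g_j$, and one $g_j$ is $\pm1$. So we obtain two templates: $T$ for $(1,k)$, and $T'$ for $(k,-1)$.

In an even instance of $T$, alternating statuses of the $a_i$ satisfy the condition for $x$. The condition for $y$ cannot hold, since its first half makes the status constant. So the instance is coherent, and "$x$ is in" is a stable verdict. In the same way, the even instances of $T'$ are coherent, and "$x$ is out" is a stable verdict of $T'$.

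Let $n=k^2+1$. Multiplication by $k$ permutes $\mathbb Z_n$, and $k\cdot(1,k)\equiv(k,-1)\pmod n$. Multiply by $k$ the index of every ring copy outside the interiors of the two paths. Map each copy of a path onto the copy that joins the images of its ends. This is an isomorphism $T_n\cong T'_n$ that fixes $x$. So $\sigma$ cannot obey both verdicts at length $n$. ∎

## 6 Computational Complexity

Symmetry costs no more than reasoning under the paracoherent, stage or semi-stable semantics. Recall that $\Theta_2^P$ is polynomial time with logarithmically many queries to an NP oracle.

**Theorem 4.** *Credulous and skeptical reasoning are in $\Theta_2^P$ for $naive^\circ$. For $para^\circ$, they are in $\Sigma_2^P$ and $\Pi_2^P$, respectively. For $naive^*$ and $para^*$, they are in PSPACE.*

*Proof.* A presentation has polynomial size. The condition in Definition 1 is checked by computing a greatest common divisor for each block, as in Step 2 of Lemma 4. A finite scale is at most $|Ar|$, since some simple cycle has non-zero offset. So the scale can be computed in polynomial time, by a search that records the current argument, the offset, and the numbers of forward and backward steps.

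The existence of a viable presentation of scale at least $r$ is thus in NP: guess $U$ and a stable extension of $U_2$. Binary search finds the optimal scale. One more query asks for a presentation of that scale, a shadow $S$ obtained from it, and a naive extension of $F[S]$ that contains, or omits, the given argument.

For $para^\circ$, guess $U$, a stable extension $B$ of $U_2$, and a set $E$ together with a stabilizer of $E$ in $F[\pi(B)]$. Optimality of $U$ and minimality of the stabilizer are coNP conditions.

For the starred semantics, enumerate all presentations $U$ and all sets $S\subseteq Ar$. It suffices to decide in polynomial space whether $S=\pi(B)$ for a stable extension $B$ of some $U_m$. By Lemma 1 we may assume $m\ge3$. The hubs in $B$ are those in $S$. Guess the sets $B_i=\{a\mid(a,i)\in B\}$ one after another, storing only the first two, the latest three, and their running union. Stability at a ring copy depends on the hubs and three consecutive sets. Stability at a hub depends on the hubs and the union. On guessing that the ring closes, check the remaining conditions and compare the union with $S$. Savitch's theorem completes the proof. ∎

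Full symmetry is more expensive, however it is achieved.

**Theorem 5.** *For every fully symmetric semantics with a polynomial threshold, credulous and skeptical reasoning are PSPACE-hard. In particular, they are PSPACE-complete for $naive^*$ and $para^*$.*

*Proof.* Fix a deterministic polynomial-space decider and an input $w$. Consider bit strings of polynomial length that hold a configuration and a counter modulo $2^s$, where $2^s$ exceeds the running time.

Let $f$ increment the counter and advance the configuration by one step, leaving halting and malformed configurations unchanged. When the counter returns to $0$, let $f$ instead reset the configuration to the initial one. Every periodic orbit of $f$ passes through this reset. So there is exactly one periodic orbit, and it contains an accepting configuration iff $w$ is accepted.

Take as ring arguments the inputs and gates of a polynomial-size NOR circuit, with links of offset $0$. The circuit computes the negation of each bit of $f$, and a gate $acc$ that recognizes accepting configurations. Link each negated output to the corresponding input, with offset $1$. To meet Definition 1, add a ring argument $z$ that receives links of offsets $0$ and $1$ from every other ring argument and attacks nothing. Finally, add hubs $h,c$ with $acc\to h\to c$.

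The stable extensions of $T_m$ correspond to the sequences $(s_i)_{i\in\mathbb Z_m}$ with $s_{i+1}=f(s_i)$. Each of these traverses the whole periodic orbit, and one exists for $m=2^s$. So "$c$ is in" is a stable verdict if $w$ is accepted, and "$c$ is out" is one otherwise.

Take $n$ to be the value of the polynomial threshold at $|T|$. Then $T_n$ can be built in polynomial time. In it, $c$ belongs to all extensions if $w$ is accepted, and to none otherwise. Completeness follows from Theorems 2 and 4. ∎

A *toroidal template* has offsets in $\{-1,0,1\}^2$, and every ring argument lies on closed walks of offsets $(1,0)$ and $(0,1)$. Its $n$-th instance has copies indexed by $\mathbb Z_n^2$. Definition 2 applies to these templates unchanged.

We use the following form of the theorem of Gurevich and Koryakov (1972); see also Jeandel (2010). From a Turing machine one can compute a finite set of Wang tiles that tiles some torus $\mathbb Z_n^2$ iff the machine halts.

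**Theorem 6.** *No semantics with decidable skeptical reasoning is fully symmetric on toroidal templates with a computable threshold.*

*Proof.* Given a machine $M$, compute tile sets $\Gamma_0,\Gamma_1$ such that $\Gamma_j$ tiles some torus iff $M$ halts with output $j$. Build a toroidal template with free bits at each position and mutually attacking hubs $x_0,x_1$. Impose the constraint that, if $x_j$ is in, the bits encode a tile of $\Gamma_j$ that matches the neighbouring tiles. An additional argument $z$, as in the last proof, provides the required closed walks.

If $M$ halts with output $0$, some instance is coherent and "$x_0$ is in" is a stable verdict. If $M$ halts with output $1$, some instance is coherent and "$x_0$ is out" is a stable verdict. Computing the threshold and testing $x_0$ at that length would terminate for every $M$, and would separate these two sets of machines. They are recursively inseparable. ∎

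## 7 Related Work

### 7.1 Cycles in Argumentation

The request for equal treatment of cycles motivated cf2 (Baroni et al. 2005), and was pursued further by Gabbay (2012) and by Dvořák and Gaggl (2016). Bench-Capon (2016) argues instead that odd and even cycles represent different situations.

The closest work is Amendola and Ricca (2019). The idea of comparing the odd and even members of a rotationally symmetric family is theirs, as are stabilizers and Example 1. Definition 2 is our formalization of their test. Our results do not contradict their statement about radial star polygons. They show that it does not extend to all templates, for their semantics or for any other MSO-definable one.

Dvořák et al. (2012) proposed MSO as a common language for argumentation semantics, and Theorem 1 exhibits a limit of that language. Proposition 1 does not address weak admissibility (Baumann et al. 2020), tenability (Andrews et al. 2026), or semantics that compare cardinalities. Stabilizers of minimum cardinality are, however, covered by Example 2.

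### 7.2 Coverings and Periodic Structures

The ring part of a template is a voltage graph (Gross and Tucker 1987). The idea of unfolding long cycles while keeping short ones appears in the local coverings of Diestel et al. (2022), who use it to decompose graphs. Our coverings are finite, branch at hubs, and are selected by coherence. Accepting one of the two copies of an argument resembles the treatment of odd cycles in the stable partitions of Tan (1991).

Definition 3 adapts the notion of recognizability for graphs (Courcelle 1990). The choice of $Z$ in Theorem 1 is the standard use of a minimal left ideal from finite semigroup theory. The simulation in Theorem 5 follows the approach of Orlin (1981) to periodically specified problems. The new point there is that symmetry transfers this hardness to ordinary, explicitly given AFs.

## 8 Conclusion

On the ring-shaped families of Definition 1, long odd instances can inherit all the verdicts of the even ones. This is compatible with extending stable semantics and with the second level of the polynomial hierarchy, but no finite-state semantics achieves it. The best possible starting length is quadratic in the size of the template. For full symmetry with a polynomial starting length, the best possible complexity is PSPACE.

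The guarantee of Theorem 2 concerns exactly periodic frameworks, and it would be useful to extend it to rings made of unequal pieces. It also remains open whether minimizing the cardinality of a set, subject to an MSO condition, is enough to define a symmetric semantics.
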